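# Partial hyperplane activation with auxiliary coordinates has the strength of Extended Frege

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized intersection cuts aim to obtain strong cutting planes without recursion, by storing points and rays in place of inequalities. Partial hyperplane activation keeps the stored collection small by relaxing it, at an unknown cost in strength. We study the general form of this procedure, in which any relaxation is permitted after each activation and the points may use auxiliary coordinates that vanish on the feasible region. For bounded mixed 0-1 programs, any given sequence of split cuts, of any rank, can be converted in polynomial time into activations after which its last inequality is a single generalized intersection cut. Every hyperplane is activated once, and every collection has size linear in the dimension, auxiliary coordinates included. For pure 0-1 programs, the procedure is polynomially equivalent to the Extended Frege proof system. Two further results need no auxiliary coordinates. Lift-and-project proofs can be simulated for pure programs whose constraints are clauses. Collections of linear size refute the clique-coloring program in polynomially many activations, whereas split cuts and general branching need $2^{n^{\Omega(1)}}$ steps.

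## 1 Introduction

Integer programming solvers reach strong cutting planes recursively, by deriving cuts from earlier cuts. Balas and Margot [6] proposed the *generalized intersection cut* (GIC) paradigm as an alternative: store points and rays, refine them with the constraints of the problem, and generate cuts at the end. Kazachkov, Nadarajah, Balas, and Margot [16] observed that exact refinement makes the stored collection grow exponentially. They introduced *partial hyperplane activation* (PHA), which gives up some strength to keep the collection small. This leaves the premise of the paradigm open: can small collections, used without recursion, do what recursive cuts do? We answer this question for a general form of PHA.

Let $P\subseteq\mathbb R^n$ be a nonempty rational polytope, and let $P_I$ be the set of its points with $x_1,\dots,x_p\in\{0,1\}$. A GIC comes from a relaxation $G\supseteq P$ and a convex set $S$ whose interior misses $P_I$. The edges of $G$ are intersected with $\operatorname{bd}S$, and the resulting points and rays give inequalities valid for $G\setminus\operatorname{int}S$. To *activate* a hyperplane is to intersect $G$ with the corresponding halfspace.

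In the form of PHA studied here, the result of an activation may be replaced by any larger polyhedron that is given by points and rays. We also allow $P$ to be embedded as $P\times\{0\}$ in a larger space, whose extra coordinates we call the *workspace*. The set $S$ is always the octahedron of Balas, Bowman, Glover, and Sommer [2]. Integrality is used only once, after the last activation.

Our main result is that, with a workspace, this procedure can replace recursion. Given any sequence of split cuts for a mixed 0-1 program, we construct in polynomial time activations that yield the last cut as a GIC. Each hyperplane is activated once, and the number of points and rays stays linear in the dimension of the enlarged space. The construction also applies to proofs that introduce new binary and continuous variables. Its key idea is to compute Farkas multipliers for all $2^p$ assignments at once, in such a way that the partial results always form a polytope with few facets. Polarity then turns few facets into few rays.

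We also prove a converse. For mixed programs, PHA with a workspace proves infeasibility exactly as efficiently, up to a polynomial, as lift-and-project proofs with new variables. For pure programs, it is polynomially equivalent to *Extended Frege*, the usual propositional calculus with the ability to abbreviate formulas by new variables [10]. No superpolynomial lower bound is known for that system.

We then remove the workspace in two settings. The first is lift-and-project proofs for pure programs whose constraints are clauses, such as set covering. The second is proofs that leave enough bounded variables unused, where we lose an arbitrarily small amount in the right-hand side. The latter result solves the clique-coloring program in its original space with $O(n)$ points and rays.

These results concern what activations can certify. They take a proof as input and do not give a separation algorithm. The numbers involved have polynomial length but may be exponentially large. We make no claim about the particular distance 1 rule implemented in [16].

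The closest work on the strength of GICs is by Balas and Kis [5], who relate them to lift-and-project cuts from a given disjunction. Balas and Kazachkov [4] build compact collections from an explicit list of disjunctive terms. Full activation is the double description method [19], whose intermediate descriptions can be superpolynomial in every insertion order [8]. Cook, Coullard, and Turán [11] began the comparison of cutting planes with propositional proofs. Bodur, Dash, and Günlük [7] showed that one round of 0-1 split cuts suffices on a suitable extended formulation, which they build from an inner description of $P$.

Several of our ingredients are classical. Our final relaxation expresses an exact concave penalty, an idea of Raghavachari [22]. Reading a proof backwards along an assignment is standard in proof complexity, as is simulation after padding with variables [20]. The lower bounds that we use are due to Pudlák [21], Dash [12], and Gläser and Pfetsch [14].

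Section 2 defines activation sequences. Section 3 constructs them from cutting-plane proofs, and Section 4 proves the converse. Section 5 treats the original space. The appendix contains the translations to and from propositional proofs.

## 2 Full and partial hyperplane activation

We identify an affine function $h$ with the inequality $h\ge0$. Throughout,
$$P=\{x\in\mathbb R^n: h_i(x)\ge0,\ i=1,\dots,m\}$$
is a nonempty rational polytope, $p\ge1$, and the bounds $0\le x_j\le1$ for $j\le p$ are among the constraints. Let $\bar C$ be the cone defined by $n$ linearly independent constraints, such as those of an optimal basis. Polynomial time always refers to the total encoding length of the input.

A point-ray collection $(\mathcal P,\mathcal R)$ describes $G=\operatorname{conv}(\mathcal P)+\operatorname{cone}(\mathcal R)$. Write $\hat g=(g,1)$ for a point and $\hat g=(g,0)$ for a ray, and let $\hat h$ be the linear function with $\hat h(x,1)=h(x)$. *Full activation* of $h$ keeps the vectors with $\hat h(\hat g)\ge0$ and adds
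$$\frac{\hat g}{\hat h(\hat g)}-\frac{\hat g'}{\hat h(\hat g')}\qquad\text{whenever }\hat h(\hat g)>0>\hat h(\hat g').\tag{1}$$
After scaling, these vectors describe $G\cap\{h\ge0\}$ [19]. One activation increases the size at most quadratically, but this growth compounds.

**Definition 1.** An *activation sequence* with workspace $s\ge0$ is a list of polyhedra $G_0,\dots,G_T\subseteq\mathbb R^{n+s}$, each given by a rational point-ray collection, such that
$$G_0\supseteq\bar C\times\{0\},\qquad G_t\supseteq G_{t-1}\cap H_t\quad(t=1,\dots,T).$$
Each $H_t$ is a given rational halfspace or hyperplane containing $P\times\{0\}$. The *size* of the sequence is its encoding length.

Every $G_t$ contains $P\times\{0\}$, and the sequence can be checked in polynomial time using (1) and linear programming. In contrast, deciding directly whether a collection describes a relaxation of $P$ is coNP-complete [13]. The prototype for the relaxation step is the rule of [16], which keeps old points that satisfy the new inequality and computes new points on $\bar C$ in place of $G_{t-1}$.

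The cut-generating set is
$$S=\{x:\sigma(x)\ge0\},\qquad \sigma(x)=\sum_{j\le p}\min\{x_j,1-x_j\}=\frac p2-\sum_{j\le p}\Big|x_j-\frac12\Big|.$$
Since $\sigma=0$ on $P_I$, the interior of $S$ misses $P_I$. A sequence *yields* an inequality $\ell(x)\ge0$ if it holds at every $(x,w)\in G_T$ with $x\notin\operatorname{int}S$. Such an inequality is valid for $P_I$. A sequence that yields $-1\ge0$ is a *refutation*.

Our sequences will end with the polyhedron
$$C_\omega(\ell)=\{x:\omega\,\sigma(x)+\ell(x)\ge0\}.$$

**Lemma 2.** Let $\ell(x)=\pi^{\mathsf T}x-\pi_0$ and $\omega>\max\{\|\pi\|_\infty,\,2|\ell(\frac12,\dots,\frac12)|\}$. Then $C_\omega(\ell)$ is described by at most $2n$ points and rays. The inequality $\ell\ge0$ holds on $C_\omega(\ell)\setminus\operatorname{int}S$, with equality wherever the boundaries of $C_\omega(\ell)$ and $S$ meet.

*Proof.* The second claim follows from the definition. Put $y_j=x_j-\frac12$ for $j\le p$. If $\ell$ involves a continuous variable, take $\tau=p/2+\ell/\omega$ as a coordinate in its place. The set becomes $\{\tau\ge\|y\|_1\}\times\mathbb R^{n-p-1}$.

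Otherwise, the set is given by $\sum_j(|y_j|-\pi_jy_j/\omega)\le c$ for some $c>0$. It is the product of $\mathbb R^{n-p}$ and a polytope with one vertex on each of the $2p$ half-axes. ∎

Thus all the intersection points of $C_\omega(\ell)$ lie on the desired cut. The difficulty is to certify that $C_\omega(\ell)$, which has $2^p$ facets, contains $P$.

## 3 Partial hyperplane activation from a cutting-plane proof

Section 3.1 specifies the proofs that we convert, and Section 3.2 gives the conversion. Both use the function
$$d(a,b)=a(1-b)+(1-a)b.$$
It is affine in each argument and satisfies $d(1-a,1-b)=d(a,b)$. Moreover,
$$\sigma(x)=\min_{u\in[0,1]^p}\sum_{j\le p}d(u_j,x_j).\tag{2}$$

**Table 1: Frequently used notation.**

| Notation | Description |
|---|---|
| $x$, $w$ | Original variables and workspace coordinates |
| $v$ | All variables of a proof, original and auxiliary |
| $u_k$ | Parameter representing an assignment to the binary variable $v_k$ |
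| $Z$, $z$ | Polytope of parameters and a point of it, with $z_0=1$ |
| $\lambda_h(z)$ | Multiplier of the line $h$ |
| $\ell$ | Inequality being derived |

### 3.1 Extended proofs

An *extended proof* maintains a set of affine functions called *lines*, initially $h_1,\dots,h_m$. A function is *available* if it is a nonnegative combination of the present lines. A *literal* is $v_k$ or $1-v_k$ for a binary variable $v_k$. Each step applies one of three rules.

- **(E1) Cut.** If $v_k$ is binary, $\kappa\ge0$, and both $h+\kappa v_k$ and $h+\kappa(1-v_k)$ are available, add the line $h$.
- **(E2) New continuous variable.** Let $a_1,a_2,b_1,b_2$ be affine functions such that all four differences $b_j-a_i$ are available. Introduce a variable $y$ with the *defining lines* $y-a_1$, $y-a_2$, $b_1-y$, $b_2-y$.
- **(E3) New binary variable.** For literals $f,f'$, apply (E2) with $a_1=0$, $a_2=f+f'-1$, $b_1=f$, $b_2=f'$, and declare $y$ binary.

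The proof *derives* a function $\ell$ of the original variables if $\ell$ is available at the end. It is a *refutation* if it derives $-1$. All multipliers are written as part of the proof.

Rule (E2) is Fourier–Motzkin elimination read backwards. Rule (E3) is the usual linearization of $y=ff'$, and corresponds to Tseitin's extension rule. Since $1-y=(f-y)+(1-f)$, every literal is a nonnegative combination of original bounds and defining lines. So is the constant $1$.

The lines bound every variable. By Farkas' lemma, (E1) therefore applies exactly when $h\ge0$ holds on both faces $v_k=0$ and $v_k=1$ of the present relaxation. These are the lift-and-project cuts of [3].

### 3.2 Algorithm and validity

**Theorem 3.** Given an extended proof of $\ell$ with $L$ steps, one can compute in polynomial time a number $\omega$ and an activation sequence with workspace $s\le p+2L+1$ such that:

1. each constraint of $P$ and each equation $w_i=0$ is activated exactly once, and nothing else is activated;
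2. each collection has at most $2n+4s$ points and rays;
3. the last polyhedron is $C_\omega(\ell)\times\{0\}$, so the sequence yields $\ell\ge0$.

**Corollary 4.** Consider a sequence of split cuts, each given with its disjunction and derived from $P$ and the preceding cuts. One can compute in polynomial time an activation sequence with a workspace that has properties 1 and 2 and yields the last cut.

The corollary covers Gomory mixed-integer cuts of any rank. It follows from Theorem 3 because an extended proof can represent a split disjunction by a new binary variable (Appendix A.1).

The intuition for the theorem is as follows. Fix an assignment $u\in\{0,1\}^p$. Reading the proof backwards, and following the side $v_k=u_k$ of every cut, gives Farkas multipliers for the facet of $C_\omega(\ell)$ indexed by $u$. We extend this computation to fractional $u$, adding one parameter at a time.

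All parameter polytopes lie in the hyperplane $z_0=1$, so we write affine functions on them as linear forms. A *simple extension* of $Z$ is a polytope
$$Z'=\big\{(z,\rho):z\in Z,\ \max\{0,a(z)\}\le\rho\le\min\{b(z),b'(z)\}\big\},$$
where $a,b,b'$ are linear forms and the interval is nonempty for every $z\in Z$. It has at most four more inequalities than $Z$, and it projects onto $Z$.

We build a first polytope $U$ from the point $z_0=1$ by simple extensions. For $j\le p$, add a coordinate $0\le u_j\le1$. Then, for each variable $v_k$ introduced by (E3), add
$$\max\{0,f(u)+f'(u)-1\}\le u_k\le\min\{f(u),f'(u)\}.$$
This interval contains $f(u)f'(u)$.

Let $Z$ be a nonempty polytope that has the coordinates of $U$ among its own and projects into $U$. A *representation of level $t$ with bound $M$* on $Z$ is an expression
$$F(z,v)=\sum_h\lambda_h(z)\,h(v)-\sum_k\theta_k\,d(u_k,v_k)\tag{3}$$
with the following properties:

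- The sums range over the lines and binary variables present after step $t$.
- The $\lambda_h$ are linear forms with values in $[0,M]$ on $Z$, and the $\theta_k\in[0,M]$ are constants.
- For every $z\in Z$, the function $F(z,\cdot)$ does not depend on the auxiliary variables.

> **Algorithm 1: Activations from an extended proof**
>
> **Input:** The polytope $P$ and an extended proof of $\ell$ with $L$ steps.
>
> 1. Set $Z\leftarrow U$. Represent $F=\ell$ at level $L$, with constant multipliers and $\theta=0$.
> 2. For $t=L,\dots,1$, extend $Z$ and lower the level by Lemma 6.
> 3. Choose $\omega$ and form the identity (4) below.
> 4. Activate $h_1,\dots,h_m$, relaxing to the polyhedra (5).
> 5. Fully activate $w_{s-1}=0,\dots,w_0=0$, describing the results by Lemmas 5 and 2.

The first lemma controls the size of the collections.

**Lemma 5.** Let $Z=\{z\in\mathbb R^q:z_0=1,\ Dz\ge0\}$ be nonempty, where $D$ has $K$ rows. Let $\Gamma:\mathbb R^N\to\mathbb R^q$ be a surjective affine map. Then
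$$\{\xi:z^{\mathsf T}\Gamma(\xi)\ge0\text{ for all }z\in Z\}$$
is described by one point and at most $K+1+2(N-q)$ rays, computable in polynomial time.

*Proof.* By Farkas' lemma, the condition says that $\Gamma(\xi)$ lies in the cone generated by the unit vector $e_0$ and the rows of $D$. As the point, take any solution of $\Gamma(\xi)=0$. As rays, take a preimage of each generator under the linear part of $\Gamma$, together with a basis of its kernel and the negatives of that basis. ∎

The second lemma undoes one step of the proof.

**Lemma 6.** Suppose that $F$ has a representation of level $t\ge1$ with bound $M$ on $Z$. Then it has a representation of level $t-1$ with bound $K_tM$ on a simple extension of $Z$, whose new coordinate is at most $K_tM$. Here $K_t\ge3$ is an integer of polynomial length that depends only on the proof. The only multipliers that increase are those of original bounds, defining lines, and lines used in step $t$.

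*Proof.* *Rule (E1).* Suppose that step $t$ adds $h$ using $v_k$ and $\kappa$, and let $\lambda=\lambda_h$. Add a coordinate with
$$\max\{0,\lambda-M(1-u_k)\}\le\rho\le\min\{\lambda,Mu_k\}.$$
The interval contains $\lambda u_k$. We have the identity
$$\begin{aligned}\lambda h+\kappa M\,d(u_k,v_k)={}&(\lambda-\rho)(h+\kappa v_k)+\rho\,\big(h+\kappa(1-v_k)\big)\\&+\kappa\big(M(1-u_k)-\lambda+\rho\big)\,v_k+\kappa(Mu_k-\rho)(1-v_k).\end{aligned}$$
The four coefficients on the right are nonnegative on the extension. The four functions that they multiply were available before step $t$. Substituting in (3) removes $h$ and increases $\theta_k$ by $\kappa M$.

*Rule (E2).* Let $\alpha_i$ be the multiplier of $y-a_i$, and $\beta_j$ that of $b_j-y$. No other term of (3) contains $y$, so $\alpha_1+\alpha_2=\beta_1+\beta_2$ on $Z$. Add a coordinate with
$$\max\{0,\alpha_1-\beta_2\}\le\rho\le\min\{\alpha_1,\beta_1\}.$$
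The interval is nonempty because $\alpha_1-\beta_2=\beta_1-\alpha_2$. The four terms containing $y$ sum to
$$\rho(b_1-a_1)+(\alpha_1-\rho)(b_2-a_1)+(\beta_1-\rho)(b_1-a_2)+(\beta_2-\alpha_1+\rho)(b_2-a_2).$$
Again the coefficients are nonnegative, and the functions were available before step $t$.

*Rule (E3).* Let $y=v_k$. Write $a,b$ for the two literals evaluated at $v$, and $A,B$ for their values at $u$. Expanding both sides shows that
$$\begin{aligned}d(A,a)+d(B,b)-d(u_k,y)={}&(1-A-B+u_k)\,y+(1-A+B-u_k)(a-y)\\&+(1+A-B-u_k)(b-y)+(A+B-u_k)(1-a-b+y).\end{aligned}$$
The right side combines the defining lines of $y$, with coefficients that lie in $[0,2]$ on $U$. Use this identity to replace $-\theta_kd(u_k,y)$ in (3). This adds $\theta_k$ to the constant of the variable underlying each literal. Now $y$ occurs only in its defining lines, and we proceed as for (E2).

In every case, each new multiplier is the old one plus a fixed nonnegative combination of quantities in $[0,3M]$. This gives $K_t$. ∎

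*Proof of Theorem 3.* After step 2 of Algorithm 1, the polytope $Z$ has coordinates $z_0,\dots,z_{s-1}$, in order of creation, with $s\le p+2L+1$. In particular, $z_j=u_j$ for $1\le j\le p$. The function $F=\ell$ now has a representation of level $0$.

Choose $\omega\ge\max_j\theta_j$ large enough for Lemma 2. Each $(\omega-\theta_j)d(u_j,x_j)$ is a combination of the two bounds on $x_j$, with nonnegative linear forms as coefficients. Hence
$$\ell(x)+\omega\sum_{j\le p}d(z_j,x_j)=\sum_{i=1}^m\lambda_i(z)h_i(x)\qquad(z\in Z,\ x\in\mathbb R^n),\tag{4}$$
where the linear forms $\lambda_i$ are nonnegative on $Z$. Each use of Lemma 6 adds polynomially many bits to the bound $M$, to a common denominator of all coefficients, and to their largest numerator. Thus (4) is computed in polynomial time.

For $i=0,\dots,m$, let
$$G_i=\Big\{(x,w):z^{\mathsf T}w+\sum_{r\le i}\lambda_r(z)h_r(x)\ge0\text{ for all }z\in Z\Big\}.\tag{5}$$
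Then $G_0\supseteq\mathbb R^n\times\{0\}$. Since $\lambda_i\ge0$ on $Z$, we also have $G_i\supseteq G_{i-1}\cap\{h_i\ge0\}$. The coefficient of $z_r$ in (5) is $w_r$ plus an affine function of $x$, so Lemma 5 applies.

For $i=s-1,\dots,0$, let $E_i=G_m\cap\{w_i=\dots=w_{s-1}=0\}$. These polyhedra arise by successive full activations. By (4), within its coordinate subspace $E_i$ is defined by
$$\ell(x)+\omega\sum_{j\le p}d(z_j,x_j)+\sum_{r<i}z_rw_r\ge0\quad\text{for all }z\in Z.$$
Only $z_0,\dots,z_{\max\{i-1,p\}}$ occur here, so we may replace $Z$ by its projection on these coordinates. That projection is one of the earlier polytopes of the construction, and has at most $4(s-1)$ inequalities.

If $i\ge1$, the coefficient map is again surjective. Indeed, each $z_r$ with $r<i$ has its own variable $w_r$, and each remaining $z_j$ has coefficient $\omega(1-2x_j)$. Lemma 5 therefore gives at most $2n+4s$ points and rays for all these polyhedra. Finally, $E_0=C_\omega(\ell)\times\{0\}$ by (2), and Lemma 2 applies. ∎

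## 4 Limits of partial hyperplane activation

We now show that Theorem 3 accounts for the whole strength of activation sequences as refutations. This includes proofs of optimality, obtained by adding an objective cutoff to $P$.

**Theorem 7.** For mixed 0-1 programs, an activation refutation with any workspace can be converted in polynomial time into an extended refutation, and conversely.

The proof uses rule (E2) to carry out (1) symbolically.

**Lemma 8.** Suppose that $\alpha_1,\dots,\alpha_a$ (with $a\ge1$), $\beta_1,\dots,\beta_b$, and $\sum_i\alpha_i-\sum_j\beta_j$ are available. After at most $ab$ uses of (E2), there are available functions $\rho_{ij}$ such that $\sum_i\rho_{ij}=\beta_j$ and each $\alpha_i-\sum_j\rho_{ij}$ is available.

*Proof.* It suffices to treat a single $\beta$ and then repeat with the remainders $\alpha_i-\rho_i$. If $a=1$, take $\rho_1=\beta$. Otherwise put $\alpha'=\sum_{i>1}\alpha_i$ and introduce a variable with
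$$\max\{0,\beta-\alpha'\}\le\rho_1\le\min\{\alpha_1,\beta\}.$$
The four differences are $\alpha_1$, $\beta$, $\alpha_1+\alpha'-\beta$, and $\alpha'$, all available. Now $\beta-\rho_1$ and $\alpha'-(\beta-\rho_1)$ are lines, and we continue by induction on $a$. ∎

*Proof of Theorem 7.* One direction is Theorem 3 with $\ell=-1$. For the other, let $G_0,\dots,G_T$ be an activation refutation. By (1), we may replace each activated hyperplane by two halfspaces.

Write $e\equiv e'$ if both $e-e'$ and $e'-e$ are available. For each $t$, we construct available functions $\mu_g$, indexed by the points and rays of $G_t$, such that
$$\sum_g\mu_g\,\hat g\equiv(x,0,1)\quad\text{in every coordinate.}\tag{6}$$
For $\bar C\times\{0\}$, take the constant $1$ for the apex and the constraints defining $\bar C$ for its suitably scaled rays. Expressing these vectors through those of $G_0$ gives (6) for $t=0$.

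Suppose that (6) holds for $G_{t-1}$, and let $H_t=\{h\ge0\}$. The function $h(x,0)$ is nonnegative on $P$, so it is available. By (6), so is $\sum_g\mu_g\hat h(\hat g)$. Put
$$\alpha_g=\mu_g\hat h(\hat g)\ \text{ if }\hat h(\hat g)>0,\qquad \beta_g=-\mu_g\hat h(\hat g)\ \text{ if }\hat h(\hat g)<0.$$
If there is no $\alpha_g$, then every $\beta_g\equiv0$, and the corresponding terms of (6) can be dropped. Otherwise apply Lemma 8. The left side of (6) becomes a combination of the vectors (1), with coefficients $\rho_{gg'}$, and of the vectors with $\hat h(\hat g)\ge0$. All its coefficients are available.

In either case, every remaining vector represents a point or a recession direction of $G_{t-1}\cap H_t$. This set is nonempty and lies in $G_t$. So every such vector is a nonnegative combination of the vectors of $G_t$, and substitution gives (6) for $G_t$. All required multipliers are found by linear programming, and each step adds polynomially many bits to the functions $\mu_g$.

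Because the sequence is a refutation, every point of $G_T$ has $\sigma>0$, and every ray vanishes in the binary coordinates. For $j\le p$, define
$$\psi_j=\sum_{g\text{ a point}}\mu_g\min\{g_j,1-g_j\}.$$
By (6), both $x_j-\psi_j$ and $1-x_j-\psi_j$ are available, so (E1) adds the line $-\psi_j$. The sum of these $p$ lines is $-\sum_g\mu_g\sigma(g)$, with $g$ ranging over the points.

Let $c>0$ be the least $\sigma(g)$. Adding the available function $\sum_g\mu_g(\sigma(g)-c)$ gives $-c\sum_g\mu_g\equiv-c$. Thus $-1$ is available. ∎

For a pure program with integer data, let $\Phi(P,\ell)$ be the propositional formula stating, through binary adders, that $x$ satisfies every constraint and violates $\ell\ge0$. Appendix A.2 defines this formula and proves the following.

**Theorem 9.** Let $p=n$, and let $P$ and $\ell$ have integer data. Activation sequences with a workspace that yield $\ell\ge0$, and Extended Frege refutations of $\Phi(P,\ell)$, can be converted into each other in polynomial time.

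Consequently, all valid inequalities of all pure 0-1 programs are yielded by such sequences of polynomial size if and only if every tautology has an Extended Frege proof of polynomial size.

## 5 Partial hyperplane activation in the original space

In this section the workspace is $s=0$, and a hyperplane may be activated more than once.

### 5.1 Clause formulations

A *clause* is a constraint stating that a sum of literals of distinct variables is at least $1$. Set covering problems and the edge formulation of the stable set problem have this form.

**Theorem 10.** Let $p=n$, and let every constraint of $P$ be a bound or a clause. A proof of $\ell$ that uses only (E1) can be converted in polynomial time into an activation sequence in $\mathbb R^n$ that ends with $C_\omega(\ell)$.

*Proof.* We use polyhedra of the form $\{x:\Psi(u,\tau,x)\ge0\text{ for all }(u,\tau)\in Q\}$, where $Q\subseteq[0,1]^{n+1}$ is a polytope and
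$$\Psi=\sum_j\omega_jd(u_j,x_j)+c(x)+\tau c'(x)+\psi(u).$$
Here $\omega_j\ge1$, the functions $c,c'$ are affine, and $\psi$ is a maximum of affine functions.

Such a polyhedron has a collection computable in polynomial time. To see this, dualize the linear program that minimizes $\Psi$ over $Q$. The dual variables range over the product of a simplex and an orthant. The dual equation for $u_j$ contains $\omega_j(1-2x_j)$ and expresses $x_j$ as an affine function of the dual variables. What remains is one equation, for $\tau$, and one inequality, for the value. So the polyhedron is an affine image of a set obtained from that product by three full activations.

If $\Psi\le\Psi'$ whenever $x$ satisfies two given constraints, then two activations lead from the polyhedron of $\Psi$ to that of $\Psi'$. We will use that, for $a,b\in[0,1]$,
$$d(a,b)\ge\max\big\{\min\{a,1-a\},\ |a-b|,\ (1-a)b\big\}.\tag{7}$$

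First activate the bounds, passing through the sets $\{\sum_{j\le i}\min\{x_j,1-x_j\}\ge0\}$. This reaches $S$, which is the polyhedron of $\Psi=\sum_jd(u_j,x_j)$ over the cube.

List the clauses and then the cuts as $l_1,\dots,l_R$, and put $V_i(u)=\max\{0,-l_1(u),\dots,-l_i(u)\}$. Since $\ell$ is available, $\ell+MV_R\ge0$ on the cube for a suitable $M$. We may therefore relax to $\psi=\ell+MV_R$. We now lower the index of $V$ one step at a time.

If $l_i$ is a cut on $x_k$, its multipliers give a number $K$ with
$$V_i(u)\le KV_{i-1}(u)+\kappa\min\{u_k,1-u_k\}.$$
Activate the bounds on $x_k$. By (7), we may replace $MV_i$ by $MKV_{i-1}$ while adding $M\kappa$ to $\omega_k$.

If $l_i=\sum_{j\in J}f_j-1$ is a clause, with $f_j$ a literal of $x_j$, restrict $\tau$ by $\tau\le1-f_j(u)$ for all $j\in J$. Activate the clause and add $M\tau l_i(x)$ to $\Psi$. For each $j\in J$ in turn, activate the bounds on $x_j$ and use (7) to replace $M\tau f_j(x)$ by $Md(u_j,x_j)$. This leaves the term $-M\tau$. The value $\tau=\max\{0,-l_i(u)\}$ is permitted and gives $V_i-\tau\le V_{i-1}$. So we may relax to $\psi=\ell+MV_{i-1}$, with $c'=0$ and $Q$ the whole cube.

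At index $0$ we have $\psi=\ell(u)$. One coordinate at a time, use (7) to replace $\pi_ju_j$ by $\pi_jx_j+|\pi_j|d(u_j,x_j)$, and raise $\omega_j$ to a common value $\omega$. By (2), the result is $C_\omega(\ell)$. Each step adds polynomially many bits. ∎

### 5.2 Idle variables

Variables that a proof does not mention can serve as its workspace. In this subsection, the initial lines may be any inequalities valid for $P$. They must include the bounds of the binary variables $x_j$, $j\in J\ne\emptyset$, that occur in the proof.

A variable is *idle* if it occurs neither in the proof nor in $\ell$, and lies in $[0,1]$ on $P$. A cut is *live* from the step that adds it until its last use. The *width* of the proof is the sum of $|J|$, the number of auxiliary variables, and the largest number of cuts that are live at the same time.

**Theorem 11.** Suppose that an extended proof of $\ell$ has width $W$ and leaves at least $11W$ variables idle. For every rational $\delta>0$, one can compute in polynomial time an activation sequence in $\mathbb R^n$ that ends with $C_\omega(\ell+\delta)$. Each collection has $O(n)$ points and rays. Only bounds and initial lines are activated.

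*Proof.* We run the backward pass of Algorithm 1, with $J$ in place of $\{1,\dots,p\}$, and keep the number of coordinates small. At the start, and after each use of Lemma 6, perform the following operations.

- *Remove* the terms $\lambda_hh$ of the initial lines from $F$, one at a time.
- *Copy* the multiplier of each defining line and each live cut into a new coordinate, by a simple extension. All other multipliers are zero, so $F$ can be written in terms of the copies and $u$.
- *Enlarge* $Z$ to the polytope defined by three groups of conditions. The coordinates of $U$ lie in $U$. Every other coordinate lies in $[0,M]$, where $M$ is the current bound. The coefficient in $F$ of each auxiliary variable is zero.
- *Delete* the coordinates other than the copies and those of $U$, one at a time.

The result is again a representation, so the pass can continue. There are at most $W+1$ coordinates of $U$, two generations of at most $4W$ copies, and one coordinate from Lemma 6. We can thus assign a distinct idle variable $w_i$ to each present coordinate $z_i$. Each polytope has $O(W)$ inequalities.

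All coordinates lie in $[0,\Theta]$, for a number $\Theta\ge1$ of polynomial length that also bounds the $\theta_j$. Choose $\omega\ge\Theta$ large enough for Lemma 2 applied to $\ell+\delta$. Put $F^+=F+\omega\sum_{j\in J}d(u_j,x_j)$. At level $0$, the function $F^+$ is a combination of bounds with nonnegative multipliers. Remove these terms too, leaving $F^+=0$.

With each stage of the pass, associate the polyhedra
$$G(c)=\Big\{x:F^+(z,x)+c+\eta\sum_iz_iw_i\ge0\text{ for all }z\in Z\Big\},$$
where $\eta>0$ is fixed below. No idle variable occurs in $F^+$, so Lemma 5 gives $O(n)$ points and rays. We traverse the stages in reverse order.

To begin, activate the bounds $w_i\ge0$ on $\mathbb R^n$. The resulting set lies in the polyhedron $G(0)$ of the last stage. Each operation is then reversed as follows.

- For the removal of $\lambda_hh$, activate $h$.
- For the deletion of $z_i$, activate $w_i\ge0$.
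- For an enlargement, the earlier polyhedron already contains the later one.
- For a simple extension by $z_i$, activate $w_i\le1$ and increase $c$ by $\eta\Theta$. This is valid because every earlier parameter has an extension, and $z_iw_i\le\Theta$.

Reverse the construction of $U$ in the same way, until only $z_0$ and the $u_j$ with $j\in J$ remain. Drop their terms $\eta z_iw_i$ one at a time, with $z_0$ last, by activating $w_i\le1$ and increasing $c$ by $\eta$. As in the proof of Theorem 3, the collections keep linear size.

The number of operations does not depend on $\eta$, so we can choose $\eta$ to make the final $c$ at most $\delta$. We have reached
$$\Big\{x:\omega\sum_{j\in J}\min\{x_j,1-x_j\}+\ell(x)+\delta\ge0\Big\}.$$
For each remaining binary variable, activate its two bounds and add its term to the sum. Lemma 2, applied to the current index set, bounds the size of these last collections. ∎

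### 5.3 Strength of GICs

The clique-coloring program asks for a graph on $r$ vertices that has both a clique of size $k$ and a coloring with $k-1$ colors. Its binary variables are $e_{ij}$ for the edges, $q_i$ for the clique, and $c_{i\gamma}$ for the colors. Apart from the bounds, its constraints are
$$\sum_iq_i\ge k,\qquad q_i+q_j\le1+e_{ij},\qquad\sum_\gamma c_{i\gamma}\ge1,\qquad c_{i\gamma}+c_{j\gamma}\le2-e_{ij}.\tag{8}$$
Take $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$ and $r$ large. The relaxation is full-dimensional, $n=\Theta(r^2)$, and $P_I=\emptyset$.

Every refutation of (8) by split cuts has $2^{n^{\Omega(1)}}$ steps. This follows from Dash's interpolation theorem [12] and Pudlák's bound for monotone real circuits [21]. Every branch-and-bound tree with general split disjunctions also has $2^{n^{\Omega(1)}}$ nodes [14, Theorem 5].

**Theorem 12.** Program (8) has an activation refutation of polynomial size in its original space, in which each collection has $O(n)$ points and rays. Each activated inequality is a constraint or the sum of two constraints. The last collection consists of $2n$ points in $\operatorname{int}S$.

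*Proof.* We use the familiar reduction to counting by means of products, as in [15]. Take as initial lines the bounds on $q$ and $c$, the first and third families of (8), and the sums
$$q_i+q_j+c_{i\gamma}+c_{j\gamma}\le3.$$
All $\binom r2$ edge variables are then idle. Introduce $y_{i\gamma}=q_ic_{i\gamma}$ by (E3). A cut on $q_i$ gives $\sum_\gamma y_{i\gamma}\ge q_i$.

Fix $\gamma$. We derive $\sum_{i\le j}y_{i\gamma}\le1$ by induction on $j$. For $i<j$, the initial and defining lines imply $y_{i\gamma}+y_{j\gamma}\le\frac32$. A cut on $y_{i\gamma}$ gives $y_{i\gamma}+2y_{j\gamma}\le2$, and a cut on $y_{j\gamma}$ then gives $y_{i\gamma}+y_{j\gamma}\le1$. One more cut on $y_{j\gamma}$ combines these $j-1$ inequalities with the induction hypothesis. None of its premises is used again, apart from bounds.

Summing gives $k\le\sum_iq_i\le\sum_{i,\gamma}y_{i\gamma}\le k-1$, so $-1$ is available. Only $O(r)$ cuts are live at any time, and the width is $O(rk)=o(r^2)$. Apply Theorem 11 with $\ell=-1$ and $\delta=\frac12$. ∎

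### 5.4 Summary

With a workspace, keeping the collections small and avoiding recursion costs only a polynomial factor against any proof by split cuts. For pure programs, the resulting procedure has exactly the strength of Extended Frege. Even in the original space, collections of linear size can succeed where split cuts and general branching need $2^{n^{\Omega(1)}}$ steps.

The remaining obstacle is choosing the relaxations. An algorithm that found activation refutations with a workspace, in time polynomial in their smallest size, would do the same for Extended Frege. This is impossible if RSA is secure against circuits of polynomial size [18]. We do not know whether the workspace can be removed for all programs.

## Appendix A Additional theory for extended proofs

### A.1 General split disjunctions

**Lemma 13.** Let $h$ be an integer affine function of the binary variables, with $|h|<2^B$ on the unit cube. In time polynomial in $B$ and the size of $h$, one can construct steps (E1) and (E3) that produce a literal $t_h$ and make
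$$h+2^B(1-t_h)\qquad\text{and}\qquad-h-1+2^Bt_h$$
available. These steps use no constraints of $P$ other than bounds.

*Proof.* Write $h+2^B$ as a positive integer plus a nonnegative integer combination of literals. Use (E3) to build a circuit of full adders that computes its binary digits $s_0,s_1,\dots$. The constant $0$ is represented by the product $x_1(1-x_1)$, which one cut fixes to zero.

A full adder with inputs $f,f',f''$, sum $s$, and carry $c$ satisfies $f+f'+f''=s+2c$ at all 0-1 solutions of its defining lines. It has a bounded number of variables. Sequential convexification [3] therefore derives both directions of this equation with a bounded number of cuts.

Adding these equations, weighted by place value, gives $h+2^B\equiv\sum_i2^is_i$. For $i>B$, the face $s_i=1$ is empty, so one cut gives $s_i\le0$. The two functions are now available with $t_h=s_B$, by the bounds on the lower digits. ∎

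*Proof of Corollary 4.* For a disjunction $a^{\mathsf T}x\le a_0$ or $a^{\mathsf T}x\ge a_0+1$, apply Lemma 13 to $h=a^{\mathsf T}x-a_0-1$. Each of the faces $t_h=0$ and $t_h=1$ lies in one term of the disjunction. The split cut is thus an instance of (E1), with multipliers found by linear programming. Apply Theorem 3 to the resulting proof. ∎

### A.2 Equivalence with Extended Frege

The formula $\Phi(P,\ell)$ contains the clauses defining the gates of the circuits of Lemma 13 for $h_1,\dots,h_m$ and $\ell$. It also contains the unit clauses $t_{h_1},\dots,t_{h_m}$ and $\neg t_\ell$.

We use two published results.

- Extended Frege is polynomially equivalent to *extended resolution*, which is resolution together with the introduction of variables $y\leftrightarrow f\wedge f'$ [10].
- If the soundness of a propositional proof system is provable in the theory $S^1_2$, then its proofs can be converted into Extended Frege proofs in polynomial time ([9]; see [17, Section 9.3]). This theory includes integer arithmetic and induction on polynomial-time predicates.

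*Proof of Theorem 9.* *From Extended Frege to activations.* Take an extended resolution refutation of $\Phi(P,\ell)$. Add the literal $t_\ell$ to every clause derived using $\neg t_\ell$. This gives a derivation of $t_\ell$ from the other clauses.

Represent each clause by the line $\sum f-1$, summed over its literals, and carry out Lemma 13 for $h_1,\dots,h_m,\ell$. The clauses defining a gate are defining lines of (E3), after at most one cut to merge a repeated literal. Each $t_{h_i}-1$ is a cut, because $h_i\ge0$ makes the face $t_{h_i}=0$ empty. A resolvent on $v_k$ is a cut on $v_k$, because one of its two premises implies it on each face.

So $t_\ell-1$ is derived, and then $\ell$ is available by Lemma 13. Theorem 3 gives the activation sequence.

*From activations to Extended Frege.* Let $P'=P\cap\{\ell\le-1\}$. If $P'$ is empty, then $-1$ is available from its constraints. Otherwise, appending a full activation of $\ell\le-1$ turns the given sequence into a refutation for $P'$, and Theorem 7 applies. In both cases we obtain an extended refutation of $P'$.

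Consider the propositional proof system that accepts extended resolution refutations, and also accepts an extended refutation of $P'$ as a refutation of $\Phi(P,\ell)$. It remains to prove the soundness of the second kind of refutation in $S^1_2$.

Given an assignment satisfying $\Phi(P,\ell)$, summing the adder equations shows that its part $x$ satisfies the constraints of $P'$. Give each auxiliary variable of the extended refutation, in order, the value $\max\{a_1,a_2\}$. For (E3) this value is $ff'\in\{0,1\}$.

Let $\Delta$ be a common denominator of the coefficients in the refutation, and let $A$ be the sum of their absolute values. The $i$th value is an integer multiple of $\Delta^{-i}$, with absolute value at most $(A+1)^i$. So the values are defined by a recursion with a polynomial bound on their length.

Induction on the steps now shows that every line is nonnegative at these values. For (E1), one of the two available functions equals $h$. For (E2) and (E3), the four differences are nonnegative, so $\max\{a_1,a_2\}\le\min\{b_1,b_2\}$. This contradicts the availability of $-1$. The argument uses only arithmetic on explicit finite sums and induction on polynomial-time predicates, so it is a proof in $S^1_2$.

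*The last assertion.* If every tautology has a short Extended Frege proof, the first conversion gives a short sequence for every valid inequality.

Conversely, write an unsatisfiable set of clauses as a pure 0-1 program. If its relaxation is empty, Farkas' lemma gives an extended refutation. Otherwise, a short activation refutation gives one by Theorem 7. The soundness argument above applies directly to the clauses, since a satisfied clause has a nonnegative line. Hence they have a short Extended Frege refutation. ∎
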